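\documentclass{article}
\usepackage{amssymb,amsthm,mathtools,geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\OO}{\mathbb{O}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\jj}{\mathrm{j}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Mat}{Mat}

\title{Wishart processes beyond the quaternions: five algebras for the mean-field limit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kahn expressed the mean-field limit of real and complex Wishart processes as a rectangular free convolution, and suggested an extension to quaternions. We determine how far the algebra of the entries can be enlarged, among finite-dimensional real unital algebras, possibly non-associative, with a compatible involution and scalar product. The noise is a standard Brownian motion and singular values are those of left multiplication. The formula holds for all initial conditions exactly for the full matrix algebras over $\R$, $\CC$, $\HH$, $\OO$ and $\HH\otimes\OO$. Over any other algebra of the class, the initial singular values do not determine the mean-field evolution. Over $\OO$ and $\HH\otimes\OO$ they determine the mean empirical measure up to an error of exact order $1/n$, and we compute the limiting stationary covariance, which is not that of a $\beta$-Wishart process.
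\end{abstract}

\section{Introduction}

By a \emph{Euclidean $*$-algebra} we will mean a real unital algebra $A$ of finite dimension $d$, not necessarily associative, equipped with a scalar product such that $|1|=1$ and with a linear isometric involution $a\mapsto\bar a$ such that
\begin{equation}\label{eq:axioms}
\overline{ab}=\bar b\,\bar a,\qquad \langle ab,c\rangle=\langle b,\bar ac\rangle\qquad\text{for all }a,b,c\in A.
\end{equation}
Isomorphisms preserve all of this structure. If $L_a$ and $R_a$ denote left and right multiplication by $a$, then $L_a^T=L_{\bar a}$ and $R_a^T=R_{\bar a}$. Examples are $\R$, $\CC$, the quaternions $\HH$, the octonions $\OO$, the higher Cayley--Dickson algebras, Clifford algebras, algebras of finite groups and Euclidean Jordan algebras. The class is stable under real tensor products. We set $\Mat_r(A)=\Mat_r(\R)\otimes A$, where $\Mat_r(\R)$ carries the transposition and the scalar product $\frac1r\Tr(a^Tb)$.

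Let $n\le m$, $\kappa>0$ and $\gamma\ge0$. We consider the process with values in $A^{n\times m}$ given by
\begin{equation}\label{eq:sde}
dM_t=\kappa\,dW_t-\gamma M_t\,dt,
\end{equation}
where the entries of $W$ are independent standard Brownian motions of $A$, independent of $M_0$. A matrix $M\in A^{n\times m}$ maps $A^m$ to $A^n$ through the real $dn\times dm$ matrix $L_M=(L_{M_{ij}})$, and by \eqref{eq:axioms} its conjugate transpose acts as the adjoint. The \emph{singular values} of $M$ are those of $L_M$. Over $\R$, $\CC$ and $\HH$ they are the usual ones, repeated $d$ times. With $x^1_t,\dots,x^{dn}_t$ the singular values of $M_t/\sqrt m$, we put
\[
\nu^n_t=\frac1{dn}\sum_{i=1}^{dn}\delta_{(x^i_t)^2},\qquad
\mu^n_t=\sqrt{\nu^n_t}=\frac1{2dn}\sum_{i=1}^{dn}\big(\delta_{x^i_t}+\delta_{-x^i_t}\big),
\]
where $\sqrt\nu$ is the symmetric measure whose image by $x\mapsto x^2$ is $\nu$. In all limits $A$ is fixed, $n\to\infty$ and $n/m\to\alpha\in(0,1]$. We write $\mu^{\mathrm{MP}_{\alpha,\sigma}}$ for the Marcenko--Pastur law of ratio $\alpha$ and mean $\sigma^2$, $\boxplus_\alpha$ for the rectangular free convolution of Benaych-Georges \cite{BG}, and
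\[
\tau_t=\kappa^2\int_0^te^{-2\gamma s}\,ds.
\]

Kahn \cite[Theorems 1.1 and 2.1]{Kahn} proved for $A=\R$ and $A=\CC$ that if $\mu_0^n$ converges weakly in probability to a deterministic probability measure $\mu_0$, then in the same sense
\begin{equation}\label{eq:limit}
\mu^n_t\longrightarrow(e^{-\gamma t}\mu_0)\boxplus_\alpha\sqrt{\mu^{\mathrm{MP}_{\alpha,\sigma_t}}},\qquad\sigma_t^2=d\,\tau_t,
\end{equation}
where $e^{-\gamma t}\mu_0$ is the dilation of $\mu_0$. He mentioned quaternions as a possible extension. His proof uses the invariance of the noise under two unitary groups, so one could expect $\HH$ to be the last case. Our main result shows that, up to passing to matrix algebras, there are exactly two more. Let us call $A$ \emph{admissible} if
\[
A\simeq\Mat_r(\K)\quad\text{for some }r\ge1\text{ and }\K\in\{\R,\ \CC,\ \HH,\ \OO,\ \HH\otimes\OO\}.
\]

\begin{theorem}[The five algebras]\label{th:main}
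Let $A$ be a Euclidean $*$-algebra and let $t>0$.

(i) If $A$ is admissible and $\mu^n_0$ converges weakly in probability to a deterministic probability measure $\mu_0$, then \eqref{eq:limit} holds weakly in probability.

(ii) If $A$ is not admissible, there are $f\in C_c^\infty(\R)$ and two deterministic sequences of initial conditions $M_0$ and $\widetilde M_0$ with the following properties. The measures $\mu_0^n$ and $\widetilde\mu_0^n$ are equal for every $n$, have uniformly bounded supports and converge weakly, while for any coupling of the two processes
\[
\mathbb P\big(|\langle\mu^n_t,f\rangle-\langle\widetilde\mu^n_t,f\rangle|\ge1\big)\longrightarrow1.
\]
\end{theorem}

Thus, outside the list, no other function of $\mu_0$ can replace the right-hand side of \eqref{eq:limit}. For instance the formula fails over $\CC\otimes\OO$, although it holds over its subalgebra $\OO$ and over the larger algebra $\HH\otimes\OO$.

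\paragraph{}
The real Wishart process and its eigenvalue equation go back to Bru \cite{Bru}. The mean-field limits of Ma\l ecki and P\'erez \cite{MP} and of Voit and Woerner \cite{VW} concern real or complex matrices, or particle systems with a general parameter $\beta$. In all these models the eigenvalues satisfy a closed equation already for finite $n$.

The role of $\R$, $\CC$ and $\HH$ in the associative setting was explained by Dyson \cite{Dyson}, who also tried without success to include the octonions, as recalled in \cite{Forrester}. Bakry and Zani \cite{BZ} studied Dyson processes over Clifford algebras, and Li \cite{Li} treated two special octonionic models. Forrester \cite{Forrester} showed that $2\times2$ octonionic Wishart matrices realize $\beta=8$, and observed that his constructions break down in size $3$.

The noise in \eqref{eq:sde} is a Gaussian block matrix. Since the work of Shlyakhtenko \cite{Shl}, such matrices are described at large size by a covariance map $\eta$, and scalar free probability is known to apply when $\eta$ is a multiple of the trace, see \cite{NSS}. The octonionic covariance map is not a multiple of the trace. It agrees with one on symmetric matrices, and this is enough for (i), by a Gaussian interpolation of a standard kind (compare \cite{BC}).

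\paragraph{}
The main contribution of this note is the converse and the resulting classification, which we have not found in the literature. It requires two steps. We first show that initial conditions with entries in $A$ detect $\eta$ on every symmetric element of the algebra generated by the $L_a$, which can be much larger than $A$. We then solve the resulting equation on $A$.

Section \ref{s:oct} gives two finer results on the non-associative algebras of the list. Section \ref{s:app} contains applications, Section \ref{s:tools} collects the tools, and Section \ref{s:proofs} contains the proofs.

\section{The octonionic framework}\label{s:oct}

The two non-associative cases differ from the three classical ones at the next order in $n$. For $f\in C_c^\infty(\R)$ let
\[
\varepsilon_n(t,f)=\sup\big|\E\langle\mu^n_t,f\rangle-\E\langle\widetilde\mu^n_t,f\rangle\big|,
\]
the supremum being over all pairs of deterministic initial conditions with the same singular values. Over $\Mat_r(\R)$, $\Mat_r(\CC)$ and $\Mat_r(\HH)$ it is zero, by the singular value decomposition. Over a non-admissible algebra it stays away from zero for some $f$, by the proof of Theorem \ref{th:main}. Only one other behaviour occurs.

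\begin{theorem}[Exact order of the error]\label{th:rate}
Let $A=\Mat_r(\OO)$ or $A=\Mat_r(\HH\otimes\OO)$, and let $t>0$. Then $\varepsilon_n(t,f)=O(1/n)$ for every $f\in C_c^\infty(\R)$, and $\liminf_n n\,\varepsilon_n(t,f)>0$ for some $f\in C_c^\infty(\R)$.
\end{theorem}

For a real polynomial $f$ and $p\ge1$, let
\[
\hat f_p=\frac1{2\pi}\int_0^{2\pi}f(1+\alpha+2\sqrt\alpha\cos\theta)\cos(p\theta)\,d\theta .
\]

\begin{theorem}[Stationary covariance]\label{th:cov}
Let $A\in\{\R,\CC,\HH,\OO,\HH\otimes\OO\}$ and $\gamma>0$. Normalize by $d\kappa^2=2\gamma$ and let $M$ be the stationary solution of \eqref{eq:sde}. For real polynomials $f,g$ and $s,t\ge0$,
\[
n^2\operatorname{Cov}\big(\langle\nu^n_s,f\rangle,\langle\nu^n_t,g\rangle\big)\longrightarrow\sum_{p\ge1}\frac{2p}{\beta(p)}\,e^{-2p\gamma|t-s|}\,\hat f_p\,\hat g_p,
\]
where
\[
\beta(p)=d\quad\text{for }\R,\CC,\HH,\qquad\qquad\beta(p)=\frac{8d}{1+28\cdot4^{-p}}\quad\text{for }\OO,\ \HH\otimes\OO.
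\]
\end{theorem}

The associative cases are classical and are included for comparison. The proof uses the usual count of annular pairings, as in Kusalik, Mingo and Speicher \cite{KMS}. General formulas for the fluctuations of Hermitian block Gaussian matrices are given in \cite{DMB}.

\section{Application to classical algebras and to $\beta$-Wishart processes}\label{s:app}

\begin{remark}[Algebras which are excluded]
Assertion (ii) of Theorem \ref{th:main} applies to the sedenions and to all higher Cayley--Dickson algebras. Indeed their self-adjoint elements are the real multiples of $1$, and the only admissible algebras with this property are $\R,\CC,\HH,\OO$. It also applies to $\CC\otimes\OO$, to $\OO\otimes\OO$ and to the exceptional Jordan algebra. Their dimensions are $16$, $64$ and $27$, whereas the dimension of a non-associative admissible algebra is $8$ times a square.
\end{remark}

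\begin{remark}[Comparison with the particle systems]
Over $\OO$, the flow \eqref{eq:limit} is the one found in \cite[Theorem 3.5]{Kahn} for the particle system $W(8,1)$, that is for $\beta=8$. The stationary law of $W(\beta,1)$ is the $\beta$-Laguerre ensemble, whose limiting covariance is $1/\beta$ times the real one \cite{DE}. In Theorem \ref{th:cov}, the octonions give instead
\[
\beta(1)=8,\qquad\beta(2)=\tfrac{256}{11},\qquad\beta(3)=\tfrac{1024}{23},\qquad\beta(p)\to64 .
\]
Hence no value of $\beta$ reproduces the octonionic covariance. The same holds over $\HH\otimes\OO$.
\end{remark}

\section{Useful tools}\label{s:tools}

We denote by $\tr$ the normalized trace, by $\|\cdot\|$ the operator norm and by $\|\cdot\|_2$ the Hilbert--Schmidt norm. If $X$ is a real matrix with no more rows than columns, $\mu[X]$ is the symmetrized empirical measure of its singular values.

\subsection{Gaussian block matrices}

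We use the real case of \eqref{eq:limit} in the following form.

\begin{theorem}[{\cite[Theorem 1.1]{Kahn}, see also \cite{BG,DS}}]\label{th:real}
Let $Y$ be a real random $n\times m$ matrix such that $\mu[Y]$ converges weakly in probability to a deterministic probability measure $\mu$. Let $G$ be independent of $Y$, with independent standard Gaussian entries, and let $\sigma>0$. Then $\mu[Y+\sigma G/\sqrt m]\to\mu\boxplus_\alpha\sqrt{\mu^{\mathrm{MP}_{\alpha,\sigma}}}$ weakly in probability.
\end{theorem}

Let $\xi$ be a centered Gaussian element of $\Mat_d(\R)$, and let $Z$ be the $dn\times dm$ matrix whose blocks are independent copies of $\xi$. Let $X=Y+Z/\sqrt m$ with $Y$ deterministic. By the Hoffman--Wielandt inequality, $X\mapsto\langle\mu[X],f\rangle$ has Lipschitz constant at most $\|f'\|_\infty/\sqrt{dn}$ for $\|\cdot\|_2$. The Gaussian Poincar\'e inequality then gives, uniformly in $Y$,
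\begin{equation}\label{eq:var}
\operatorname{Var}\langle\mu[X],f\rangle\le C_\xi\|f'\|_\infty^2/(nm).
\end{equation}

Moreover $Z$ is a sum of at most $d^2$ tensor products of a fixed matrix with a standard Gaussian $n\times m$ matrix $G$, and $\mathbb P(\|G\|>\sqrt n+\sqrt m+x)\le e^{-x^2/2}$ for $x\geq0$, see \cite{DSz}. So if $\|Y\|$ is bounded in $n$, and if $\chi\in C_c^\infty(\R)$ equals $1$ on a large enough interval, then for each $k$
\begin{equation}\label{eq:cut}
\E\langle\mu[X],x^{2k}\rangle=\E\langle\mu[X],x^{2k}\chi\rangle+o(1/n).
\end{equation}

Let $(e_a)_{a\le d}$ be an orthonormal basis of $A$. Unless stated otherwise, $\xi=\sum_ag_aL_{e_a}$ with independent standard Gaussian variables $g_a$. Solving \eqref{eq:sde} gives
\begin{equation}\label{eq:law}
\mu_t^n\overset{\text{law}}=\mu\Big[e^{-\gamma t}L_{M_0}/\sqrt m+\sqrt{\tau_t/m}\;Z\Big].
\end{equation}

\subsection{Algebras and their covariance maps}\label{ss:alg}

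We need two classical facts. A unital subalgebra of $\Mat_d(\R)$ stable under transposition equals its bicommutant, and is $*$-isomorphic to a direct sum of algebras $\Mat_r(\mathbb F)$ with $\mathbb F\in\{\R,\CC,\HH\}$, see \cite{Good}. By Hurwitz's theorem \cite{Baez}, a finite-dimensional real unital algebra with a multiplicative Euclidean norm is isometrically isomorphic to $\R$, $\CC$, $\HH$ or $\OO$.

Let $\cL\subset\Mat_d(\R)$ be the associative algebra generated by the $L_a$, $a\in A$, and let $\cL_s$ be the space of its symmetric elements. For $B\in\Mat_d(\R)$ we set
\[
\eta(B)=\E[\xi B\xi^T]=\sum_aL_{e_a}BL_{e_a}^T,\qquad\Theta(B)=\E[\xi B^T\xi]=\sum_aL_{e_a}B^TL_{e_a}.
\]
Both maps are multiplicative under tensor products of algebras. The map $\eta$ preserves $\cL_s$. It is self-adjoint for the Hilbert--Schmidt product, because $(\bar e_a)$ is also an orthonormal basis. Hence
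\[
\Gamma(B,B')=\tr\big(B\eta(B')\big)-\tr\eta(I)\,\tr B\,\tr B'
\]
is a symmetric bilinear form on $\cL_s$. We call $A$ \emph{isotropic} if $\Gamma=0$. Equivalently,
\begin{equation}\label{eq:iso}
\eta(B)=c\,\tr(B)\,I\qquad\text{for all }B\in\cL_s
\end{equation}
for some constant $c$, which is then $\tr\eta(I)>0$. We also note that for $v\in A$,
\begin{equation}\label{eq:rank1}
\eta(vv^T)=\sum_a(e_av)(e_av)^T=R_vR_v^T.
\end{equation}

Let now $A\in\{\R,\CC,\HH,\OO\}$, with its usual basis made of $1$ and the imaginary units. Since $R_vR_v^T=|v|^2I$, we get
\begin{equation}\label{eq:normed}
\eta(B)=\Tr(B)\,I\qquad\text{for every symmetric }B\in\Mat_d(\R).
\end{equation}
For the imaginary units $u$, the matrices $L_u$ are orthogonal, skew-symmetric and anticommute. In particular $\Theta(B)=2B^T-\eta(B^T)$.

In the three associative cases the $\pm L_{e_a}$ form a group. So $\eta/d$ is the projection onto its commutant $\{R_a:a\in A\}$, which has dimension $d$. Over $\HH$ this gives $\eta(L_u)=0$, and therefore $\Theta(L_a)=-2L_a$ for all $a$.

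Over $\OO$, consider the $7$ matrices $L_u$ and the $21$ products $L_uL_v$ indexed by pairs of distinct imaginary units. Conjugation by each $L_w$ multiplies them by signs, and the $28$ sign patterns are distinct. They therefore form a basis of the skew-symmetric matrices. Adding the signs and using \eqref{eq:normed}, we find the eigenvalues
\begin{equation}\label{eq:table}
\begin{array}{c|cccc}
 & I & L_u & L_uL_v & \text{traceless symmetric}\\\hline
\text{dimension} & 1&7&21&35\\
\eta & 8&-4&4&0\\
\Theta & -6&-6&2&2
\end{array}
\end{equation}

Over $\HH\otimes\OO$, the algebra $\cL$ is contained in $\mathcal B=\{L_a:a\in\HH\}\otimes\Mat_8(\R)$. A symmetric element of $\mathcal B$ has the form $B=I\otimes S+\sum_uL_u\otimes T_u$, where $S$ is symmetric and $u$ runs over the imaginary units of $\HH$. The quaternionic covariance map kills the last sum, so
\begin{equation}\label{eq:HO}
\eta(B)=4\Tr(S)\,I=\Tr(B)\,I\qquad\text{for every symmetric }B\in\mathcal B.
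\end{equation}
In particular the five algebras are isotropic.

\section{Proofs}\label{s:proofs}

Theorem \ref{th:main} rests on three propositions. The first one gives (i), and the other two give (ii).

\begin{proposition}[Comparison of two noises]\label{p:comp}
Let $\mathcal B\subset\Mat_d(\R)$ be a unital subalgebra stable under transposition. Let $\xi,\xi'$ be centered Gaussian elements of $\mathcal B$ such that $\E[\xi B\xi^T]=\E[\xi'B\xi'^T]$ for all symmetric $B\in\mathcal B$, and let $Z,Z'$ be the associated block matrices. For every $f\in C_c^\infty(\R)$ there is $C=C(f,\xi,\xi')$ such that, for all $n\leq m$ and $Y\in\mathcal B^{n\times m}$,
\[
\big|\E\langle\mu[Y+Z/\sqrt m],f\rangle-\E\langle\mu[Y+Z'/\sqrt m],f\rangle\big|\le C/m.
\]
\end{proposition}

\begin{proof}
Let $\omega\in\R$ and $H(X)=\left(\begin{smallmatrix}0&X\\X^T&0\end{smallmatrix}\right)$, and put
\[
F(X)=\Tr e^{\ii\omega H(X)}=2dn\,\langle\mu[X],e^{\ii\omega x}\rangle+d(m-n).
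\]
By Duhamel's formula,
\[
D^2F(X)[Z,Z]=-\omega^2\int_0^1\Tr\big(H(Z)UH(Z)V\big)\,ds,\qquad U=e^{\ii s\omega H(X)},\quad V=e^{\ii(1-s)\omega H(X)}.
\]
Fix $X\in\mathcal B^{n\times m}$. The matrices $U,V$ are unitary and complex symmetric, with blocks in $\mathcal B+\ii\mathcal B$. Let $i$ run over the first $n$ block indices and $j$ over the last $m$. The expectation of the integrand is
\[
\sum_{i,j}\E\Tr\big(\xi U_{jj}\xi^TV_{ii}+\xi V_{jj}\xi^TU_{ii}\big)+\sum_{i,j}\E\Tr\big(\xi U_{ji}\xi V_{ji}+\xi^TU_{ij}\xi^TV_{ij}\big).
\]
The real and imaginary parts of $U_{jj}$ and $V_{jj}$ are symmetric elements of $\mathcal B$, so the first sum is unchanged if $\xi$ is replaced by $\xi'$. By unitarity $\sum_{i,j}\|U_{ij}\|_2^2\le dn$, and likewise for $V$. By Cauchy--Schwarz, the second sum has modulus at most $2dn\,\E\|\xi\|^2$.

Take $Z,Z'$ independent, and let $X_\theta$ be a copy of $Y+(\sqrt\theta Z+\sqrt{1-\theta}Z')/\sqrt m$ independent of $(Z,Z')$. It lies in $\mathcal B^{n\times m}$. Gaussian integration by parts gives
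\[
\E F\Big(Y+\frac Z{\sqrt m}\Big)-\E F\Big(Y+\frac{Z'}{\sqrt m}\Big)=\frac1{2m}\int_0^1\E\big(D^2F(X_\theta)[Z,Z]-D^2F(X_\theta)[Z',Z']\big)\,d\theta .
\]
After division by $2dn$, this has modulus at most $\omega^2(\E\|\xi\|^2+\E\|\xi'\|^2)/(2m)$. Fourier inversion concludes.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main} (i)]
We first reduce to $r=1$. If $A=\Mat_r(\K)$, then $L_M$ is the direct sum of $r$ copies of the operator obtained by reading $M$ as an $rn\times rm$ matrix over $\K$. A standard Brownian motion of $A$ is $\sqrt r$ times an $r\times r$ matrix of standard Brownian motions of $\K$. So $\mu^n_t$ is the measure attached to $\sqrt rM_t$, which solves \eqref{eq:sde} over $\K$ in size $rn\times rm$, with $r\kappa$ in place of $\kappa$. Since $d=r^2\dim\K$, the value of $\sigma_t$ is the same in both descriptions.

Let then $A=\K$, and let $G$ be a real standard Gaussian $dn\times dm$ matrix. We claim that for $f\in C_c^\infty(\R)$, uniformly in deterministic $M_0$,
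\begin{equation}\label{eq:toreal}
\E\langle\mu^n_t,f\rangle=\E\Big\langle\mu\Big[e^{-\gamma t}L_{M_0}/\sqrt m+\sqrt{\tau_t/m}\;G\Big],f\Big\rangle+O(1/m).
\end{equation}
For $\R,\CC,\HH,\OO$, apply Proposition \ref{p:comp} to \eqref{eq:law} with $\mathcal B=\Mat_d(\R)$ and $\xi'$ a standard Gaussian matrix, both noises being multiplied by $\sqrt{\tau_t}$. The hypothesis is \eqref{eq:normed}.

For $\HH\otimes\OO$, take the algebra $\mathcal B$ of \eqref{eq:HO} and $\xi'=\sum_{a\le4}L_{e_a}\otimes G_a$, where $(e_a)$ is the basis of $\HH$ and the $G_a$ are independent standard Gaussian $8\times8$ matrices. Then $\E[\xi'B\xi'^T]=\Tr(B)I$ on $\mathcal B$, so the proposition applies. Up to permutations of rows and columns, $Z'$ represents a standard Gaussian $8n\times8m$ matrix over $\HH$. A second application of the proposition, as in the quaternionic case, gives \eqref{eq:toreal}.

For random $M_0$, condition on $M_0$ and take $G$ independent of it. By \eqref{eq:var} and \eqref{eq:toreal}, the two random variables whose expectations appear in \eqref{eq:toreal} differ by a quantity tending to $0$ in $L^2$. Since $\tau_t/m=\sigma_t^2/(dm)$, Theorem \ref{th:real} in size $dn\times dm$ gives \eqref{eq:limit}.
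\end{proof}

For a matrix $Y$ with entries in $A$ and $k\geq0$, let $P_k(Y)$ and $Q_k(Y)$ be the sums of the diagonal $d\times d$ blocks of $(L_YL_Y^T)^k$ and of $(L_Y^TL_Y)^k$ respectively. They belong to $\cL_s$. For $Y\in A^{p\times p}$ and $k\ge2$ we define
\[
\Delta_k(Y)=\frac1p\Big(\Gamma(P_{k-1}(Y),I)+\alpha\,\Gamma(I,Q_{k-1}(Y))\Big)+\frac\alpha{p^2}\sum_{\substack{i+j=k-1\\ i,j\ge1}}\Gamma(P_i(Y),Q_j(Y)).
\]
This quantity will measure the part of the evolution of the moment of order $2k$ which is not determined by the singular values.

\begin{proposition}[Detection of anisotropy]\label{p:detect}
If $\Delta_k(Y)=0$ for all $k\ge2$ and all square matrices $Y$ over $A$, then $A$ is isotropic.
\end{proposition}

\begin{proof}
Adding a zero row and a zero column to $Y$ increases $p$ without changing $P_i(Y)$ or $Q_i(Y)$ for $i\ge1$. So the coefficient of $p^{-2}$ vanishes separately:
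\[
\sum_{i+j=l,\ i,j\ge1}\Gamma(P_i(Y),Q_j(Y))=0\qquad\text{for all }l\ge2.
\]
Apply this to the block diagonal matrix $Y\oplus sY'$, for which $P_i=P_i(Y)+s^{2i}P_i(Y')$, and similarly for $Q_i$. The coefficient of $s^{2j}$, for $l=i+j$, gives
\[
\Gamma(P_i(Y),Q_j(Y'))+\Gamma(P_j(Y'),Q_i(Y))=0\qquad\text{for all }i,j\ge1.
\]
Let $\mathcal S\subset\cL_s\times\cL_s$ be the linear span of all pairs $(P_i(Y),Q_i(Y))$ with $i\ge1$ and $Y$ square. By bilinearity, $\Gamma(P,Q')+\Gamma(P',Q)=0$ for $(P,Q),(P',Q')\in\mathcal S$. As $\Gamma$ is symmetric, it suffices to prove that $(B,B)\in\mathcal S$ for all $B\in\cL_s$.

Let $p\ge2$ and $a_1,\dots,a_{2p}\in A$. Denote by
\[
w_l=L_{a_l}\cdots L_{a_{2p}}L_{a_1}\cdots L_{a_{l-1}},\qquad 1\le l\le 2p,
\]
the cyclic shifts of the word $w_1$. For real parameters $s_1,\dots,s_{2p}$, define $Y\in A^{p\times p}$ by
\[
Y_{ii}=s_{2i-1}a_{2i-1},\qquad Y_{i+1,i}=s_{2i}\bar a_{2i},
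\]
with row indices modulo $p$ and all other entries zero. These entries form a cycle of length $2p$ in the bipartite graph of rows and columns. The coefficient of $s_1\cdots s_{2p}$ in the polynomial $(P_p(Y),Q_p(Y))$ belongs to $\mathcal S$. It is the sum over closed walks which go once around the cycle, in either direction, starting from a row for $P_p$ and from a column for $Q_p$. It thus equals
\[
\Big(\sum_{l\text{ odd}}(w_l+w_l^T),\ \sum_{l\text{ even}}(w_l+w_l^T)\Big).
\]
Now repeat the construction with two more letters $a_{2p+1}=a_{2p+2}=1$. The products $w_1,\dots,w_{2p}$ are unchanged, and both new shifts equal $w_1$. Subtracting, we get $(w_1+w_1^T,w_1+w_1^T)\in\mathcal S$. Since $L_1=I$, the words $w_1$ span $\cL$, and so the matrices $w_1+w_1^T$ span $\cL_s$.
\end{proof}

\begin{proposition}[Classification]\label{p:class}
An isotropic Euclidean $*$-algebra is admissible.
\end{proposition}

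\begin{proof}
\emph{Step 1: the nucleus.} Let
\[
N=N(A)=\{x\in A:(ab)x=a(bx)\text{ for all }a,b\in A\}.
\]
An operator $T$ commuting with all the $L_a$ satisfies $T(a)=aT(1)$. Hence the commutant of $\cL$ is $\cL'=\{R_x:x\in N\}$. As $\cL'$ is stable under products and transposition, $N$ is an associative subalgebra stable under the involution, and $x\mapsto R_{\bar x}$ is a $*$-isomorphism from $N$ onto $\cL'$.

Applying the involution to the identity which defines $N$, we get $L_{xa}=L_xL_a$ for $x\in N$ and $a\in A$. Transposing, we also get $L_{ax}=L_aL_x$. So a product of three elements is associative as soon as one of them lies in $N$.

Let $P$ be the unit of a simple summand of $\cL'$. It is a non-zero orthogonal projection in the center of $\cL'$, so it lies in $\cL''=\cL$. By \eqref{eq:iso}, $P\eta(I)=\eta(P)$ is invertible, and $P=I$. Therefore $N\simeq\Mat_r(\mathbb F)$ as a $*$-algebra, with $\mathbb F\in\{\R,\CC,\HH\}$.

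\emph{Step 2: factorization.} This is Wedderburn's centralizer argument. Let $N_0\subset N$ be $\Mat_r(\R)$ if $\mathbb F\in\{\R,\CC\}$, and $\Mat_r(\HH)$ if $\mathbb F=\HH$. Let
\[
D=\{a\in A:xa=ax\text{ for all }x\in N_0\}.
\]
By Step 1, $D$ is a unital subalgebra stable under the involution, and $A$ is an $N_0$-bimodule. Since $N_0$ is central simple, $N_0\otimes N_0^{\mathrm{op}}=\operatorname{End}_\R(N_0)$, so this bimodule is a direct sum of copies of $N_0$. Consequently $x\otimes a\mapsto xa$ is a bijection from $N_0\otimes D$ onto $A$. It preserves the involution, and by Step 1 it preserves products: $(xa)(yb)=(xy)(ab)$.

It is also an isometry. For $a,b\in D$, the linear form $\phi(x)=\langle a,xb\rangle$ on $N_0$ satisfies
\[
\phi(xy)=\langle\bar xa,yb\rangle=\langle a\bar x,yb\rangle=\langle a,(yb)x\rangle=\phi(yx).
\]
It is thus a multiple of $\frac1r\operatorname{Re}\Tr$, and $\langle xa,yb\rangle=\phi(\bar xy)=\frac1r\operatorname{Re}\Tr(\bar xy)\,\langle a,b\rangle$.

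So $A\simeq N_0\otimes D$ as Euclidean $*$-algebras. Applying \eqref{eq:iso} to the matrices $I\otimes B$ and taking the trace over the first factor shows that $D$ is isotropic. Moreover $N(D)=N\cap D$ is the centralizer of $N_0$ in $N$. It equals $\R$ if $\mathbb F\in\{\R,\HH\}$, and $\CC$ if $\mathbb F=\CC$. From now on $\cL$ and $\eta$ refer to $D$.

\emph{Step 3: the case $N(D)=\R$.} Here $\cL'=\R I$, so $\cL$ contains all operators on $D$, and in particular all $vv^T$. By \eqref{eq:iso} and \eqref{eq:rank1}, $R_vR_v^T=c'|v|^2I$ for a constant $c'$, and $v=1$ gives $c'=1$. Thus $|av|=|a||v|$ for all $a,v\in D$. By Hurwitz's theorem and $N(D)=\R$, we have $D=\R$ or $D=\OO$. The involution is the usual one, since $\bar a=L_a^T1$. Hence $A\simeq\Mat_r(\K)$ with $\K\in\{\R,\OO,\HH,\HH\otimes\OO\}$.

\emph{Step 4: the case $N(D)=\CC$.} We must show that $D=\CC$. The operator $J=R_\ii$ is an orthogonal complex structure which identifies $D$ with $\CC^k$, where $2k=\dim D$. Then $\cL=\{J\}'=\Mat_k(\CC)$, and transposition becomes the Hermitian adjoint. The map $\eta$ is complex linear on $\cL$, and Hermitian matrices span $\cL$ over $\CC$. So \eqref{eq:iso} gives $\eta(B)=\frac ck\Tr_\CC(B)I$ for all $B\in\Mat_k(\CC)$, that is
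\[
\sum_{a=1}^{2k}(L_{e_a})_{pq}\overline{(L_{e_a})_{p'q'}}=\frac ck\,\delta_{pp'}\delta_{qq'}.
\]
In other words, the $k^2\times2k$ matrix whose columns are the $L_{e_a}$ has orthogonal rows of the same non-zero length. This forces $k^2\le2k$.

Suppose that $k=2$. This matrix is then square, so its columns are orthogonal too. Choosing $e_1=1$ and $e_2=\ii$, we get $\Tr_\CC L_\ii=0$. The skew-adjoint operator $L_\ii$ equals $J$ on the complex line $\CC\subset D$, so it equals $-J$ on the orthogonal line. Let $\jj$ be a unit vector of the latter. Then $D=\CC\oplus\jj\CC$, and $z\jj=\jj\bar z$ for $z\in\CC$. The element $q=\jj^2$ commutes with $\ii$, so $q\in\CC$.

Since $\bar\jj$ is orthogonal to $\CC$, we can write $\bar\jj=\jj\zeta$ with $\zeta\in\CC$. Then $\jj\bar\jj=q\zeta$ and $\bar\jj\jj=q\bar\zeta$. Both are self-adjoint elements of $\CC$ whose scalar product with $1$ is $1$, so both equal $1$. It follows that $\zeta$ and $q$ are real and non-zero. By Step 1 the product of $D$ is
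\[
(z+\jj w)(z'+\jj w')=(zz'+q\bar ww')+\jj(\bar zw'+wz').
\]
For real $q$ this is the product of the matrices $\left(\begin{smallmatrix}z&q\bar w\\w&\bar z\end{smallmatrix}\right)$. So $D$ is associative, which contradicts $N(D)=\CC$. Hence $k=1$ and $A\simeq\Mat_r(\CC)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main} (ii)]
The following construction makes sense for any $A$, any $Y\in A^{p\times p}$ and any $k\ge2$. Let $Y_n\in A^{n\times m}$ consist of $q_n=d\lfloor n/(dp)\rfloor$ diagonal copies of $Y$, completed by zeros. All multiplicities of its singular values are divisible by $d$. There is therefore a diagonal $n\times m$ matrix $\widetilde Y_n$, with entries in $\R1$, which has the same singular values. For $h>0$ we take
\[
M_0=he^{\gamma t}\sqrt m\,Y_n,\qquad\widetilde M_0=he^{\gamma t}\sqrt m\,\widetilde Y_n.
\]
Then $\mu_0^n=\widetilde\mu_0^n$ is supported in a fixed finite set and converges to $\mu[he^{\gamma t}L_Y]$.

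Put $y=L_{Y_n}$ and $X=hy+\sqrt{\tau_t/m}\,Z$. By \eqref{eq:law}, $\E\langle\mu^n_t,x^{2k}\rangle=\frac1{dn}\E\Tr(XX^T)^k$. This is an even polynomial in $h$ of degree at most $2k$. By \eqref{eq:cut} it is bounded in $n$ for each $h$, so its coefficients are bounded. The coefficient of $h^{2k}$ depends only on the singular values of $Y_n$.

The coefficient of $h^{2k-2}$ comes from the terms with exactly two Gaussian factors. With $S_i=(yy^T)^iy$, their traces add up to
\[
k\sum_{i+j=k-1}\Tr\big((yy^T)^iZ(y^Ty)^jZ^T\big)+k\sum_{i+j=k-2}\Tr\big(ZS_i^TZS_j^T\big),
\]
where $i,j\geq 0$. Taking expectations, this coefficient is
\begin{equation}\label{eq:coef}
\frac{k\tau_t}{nm}\bigg(\sum_{i+j=k-1}\tr\big(P_i(Y_n)\,\eta(Q_j(Y_n))\big)+\frac1d\sum_{i+j=k-2}\Tr\big(\Theta(S_i)S_j^T\big)\bigg),
\end{equation}
where $\Theta$ acts block by block. The second sum is $O(n)$, because $\|S_i\|_2^2=O(n)$.

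The same formula holds for $\widetilde Y_n$. Its blocks are scalar, so $P_i(\widetilde Y_n)=\tr(P_i(Y_n))I$ and $Q_j(\widetilde Y_n)=\tr(Q_j(Y_n))I$. Hence
\[
E_n(h)=\E\langle\mu^n_t,x^{2k}\rangle-\E\langle\widetilde\mu^n_t,x^{2k}\rangle
\]
is a polynomial of degree at most $2k-2$ with bounded coefficients, and its coefficient of $h^{2k-2}$ is
\[
\frac{k\tau_t}{nm}\sum_{i+j=k-1}\Gamma(P_i(Y_n),Q_j(Y_n))+O(1/m).
\]
We have $P_0(Y_n)=nI$ and $Q_0(Y_n)=mI$. For $i\ge1$ we have $P_i(Y_n)=q_nP_i(Y)$ and $Q_i(Y_n)=q_nQ_i(Y)$. Since $q_n/n\to1/p$, the last display converges to $k\tau_t\Delta_k(Y)$.

If $A$ is not admissible, Propositions \ref{p:detect} and \ref{p:class} provide $k$ and $Y$ with $\Delta_k(Y)\ne0$. For a large fixed $h$ we then have $\liminf_n|E_n(h)|>0$. By \eqref{eq:cut}, a multiple $f$ of $x^{2k}\chi$ satisfies
\[
\liminf_n\big|\E\langle\mu^n_t,f\rangle-\E\langle\widetilde\mu^n_t,f\rangle\big|\ge2,
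\]
and the variance bound \eqref{eq:var} concludes.
\end{proof}

\begin{remark}[An explicit pair]
Over $\CC\otimes\OO$, let $u$ be an imaginary unit of $\OO$ and take the $1\times1$ matrix $Y=\frac12(1+\ii\otimes u)$. Then $L_Y=\frac12(I+K)$, where $K=L_\ii\otimes L_u$ is a traceless symmetric involution. By \eqref{eq:table}, $\eta(I)=16I$ and $\eta(K)=-8K$, so $\Delta_3(Y)=-2\alpha$. The two initial conditions above are then multiples of partial isometries of the same rank, and for large $h$ the third moment of $\nu^n_t$ separates them. Over $\HH\otimes\OO$ the corresponding matrix $K$ is killed by $\eta$.
\end{remark}

\begin{proof}[Proof of Theorem \ref{th:rate}]
By the reduction made in the proof of Theorem \ref{th:main} (i), we may assume $r=1$. The expectation on the right-hand side of \eqref{eq:toreal} depends only on the singular values of $M_0$, by orthogonal invariance of $G$. This proves the upper bound.

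For the lower bound, use non-associativity to choose $a,b\in A$ with $L_aL_b\ne L_{ab}$. Evaluating at $1$ shows that $L_aL_b$ is not a left multiplication. We apply the previous construction with
\[
k=4,\qquad Y=\begin{pmatrix}a&0\\1&b\end{pmatrix}.
\]
The block $(1,2)$ of $L_YL_Y^TL_Y$ is $L_aL_b$. Let $\Pi$ be the orthogonal projection of $\Mat_d(\R)$ onto $\{L_x:x\in A\}^\perp$, acting block by block on larger matrices. Then
\[
\delta=\|\Pi(L_YL_Y^TL_Y)\|_2^2>0.
\]

By the upper bound and \eqref{eq:cut}, $nE_n(h)$ is bounded in $n$ for each $h$, so $nE_n$ has bounded coefficients. We compute its coefficient of $h^6$ from \eqref{eq:coef}. The first sum is the same for $Y_n$ and $\widetilde Y_n$, because $\Gamma=0$. By \eqref{eq:table} and the value of $\Theta$ over $\HH$,
\[
\Theta=\epsilon\,(-6\,\mathrm{Id}+8\Pi)\quad\text{on }\cL,
\]
with $\epsilon=1$ over $\OO$ and $\epsilon=-2$ over $\HH\otimes\OO$. As $\Pi S_0=0$, we obtain
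\[
\sum_{i+j=2}\Tr\big(\Theta(S_i)S_j^T\big)=-18\epsilon\Tr\big((yy^T)^3\big)+8\epsilon\,q_n\delta .
\]
For $\widetilde Y_n$ the first term is the same and the second is absent. So the coefficient of $h^6$ in $nE_n$ is $32\epsilon\tau_tq_n\delta/(dm)$, which converges to $16\epsilon\alpha\tau_t\delta/d\ne0$. For a large fixed $h$ we get $\liminf_nn|E_n(h)|>0$, and by \eqref{eq:cut} the function $f=x^8\chi$ has the required property.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:cov}]
By bilinearity we take $f=x^k$ and $g=x^l$ with $k,l\ge1$. We have
\[
X_t=\frac{L_{M_t}}{\sqrt m}=\frac1{\sqrt{dm}}\sum_aG_{a,t}\otimes L_{e_a},\qquad n\langle\nu^n_t,x^k\rangle=\frac1d\Tr(X_tX_t^T)^k,
\]
where the entries of the $G_a$ are independent centered Gaussian processes with covariance $e^{-\gamma|t-s|}$.

Represent the two traces by a $2k$-gon and a $2l$-gon whose vertices are alternately rows and columns. Wick's formula gives
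\[
d^2n^2\operatorname{Cov}\big(\langle\nu^n_s,f\rangle,\langle\nu^n_t,g\rangle\big)=\sum_\pi\frac{n^{v(\pi)}m^{v'(\pi)}}{m^{k+l}}\,e^{-2p(\pi)\gamma|t-s|}\,w(\pi).
\]
The sum is over the pairings $\pi$ of the edges for which the number $2p(\pi)$ of pairs joining the two polygons is positive. The integers $v$ and $v'$ count the row and column vertices of the graph obtained by gluing paired edges, rows to rows. To define $w(\pi)$, give each pair a uniform independent label $a\in\{1,\dots,d\}$. Write $L_{e_a}$ on an edge going from a row to a column, and $L_{e_a}^T$ on an edge going from a column to a row. Then $w(\pi)$ is the mean of the product of the two resulting traces.

The glued graph is connected and has $k+l$ edges. The first polygon defines a closed walk which uses each joining edge once, and each other edge zero or two times. So the joining edges form a non-empty subgraph with even degrees, which contains a cycle, and $v+v'\le k+l$. Only the case of equality contributes to the limit. The graph then has a single cycle, made exactly of the $2p$ joining edges, with trees attached to it.

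A leaf corresponds to two consecutive paired edges. Deleting them does not change $w(\pi)$, since the $L_{e_a}$ are orthogonal for the usual basis of each of the five algebras. Once the trees are deleted, each polygon goes once around the cycle. The trace is invariant under transposition, so for both relative orientations
\[
w(\pi)=d^{-2p}\sum_{a_1,\dots,a_{2p}}\Big(\Tr L_{e_{a_1}}L_{e_{a_2}}^T\cdots L_{e_{a_{2p}}}^T\Big)^2=\Tr(TT^T)^p,\qquad T=\frac1d\sum_aL_{e_a}\otimes L_{e_a}.
\]
Now $T$ is the matrix of the self-adjoint map $\eta/d$ on $\Mat_d(\R)$. By Section \ref{ss:alg}, $\Tr T^{2p}$ equals $d$ over $\R,\CC,\HH$. By \eqref{eq:table} it equals $1+28\cdot4^{-p}$ over $\OO$, and therefore $4(1+28\cdot4^{-p})$ over $\HH\otimes\OO$. In all cases $w(\pi)=d^2/\beta(p)$.

It remains to sum $\alpha^{v(\pi)}$ over these pairings for a given $p$. By cyclic matching of parentheses, the tree part of the first polygon is determined by the set of its $k-p$ edges which lead away from the cycle, and this set is arbitrary. Among the $2k$ edges, $k$ end at a row and $k$ end at a column. The tree part thus contributes
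\[
c_{k,p}=\sum_j\binom kj\binom k{j+p}\alpha^j.
\]
The two remaining $2p$-gons can be glued in $2p$ ways, and the cycle has $p$ row vertices. The total is $2p\,\alpha^pc_{k,p}c_{l,p}$. Finally, expanding
\[
(1+\alpha+2\sqrt\alpha\cos\theta)^k=(1+\sqrt\alpha e^{\ii\theta})^k(1+\sqrt\alpha e^{-\ii\theta})^k
\]
shows that $\hat f_p=\alpha^{p/2}c_{k,p}$, and likewise $\hat g_p=\alpha^{p/2}c_{l,p}$. This gives the announced formula.
\end{proof}

\end{document}
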